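\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}
\def\cA{\mathcal{A}}\def\cC{\mathcal{C}}\def\cK{\mathcal{K}}
\def\cO{\mathcal{O}}\def\cW{\mathcal{W}}
\def\R{\mathbb{R}}\def\Ball{\mathbb{B}}\def\eps{\epsilon}
\def\norm#1{\|#1\|}\def\ip#1{\langle#1\rangle}
\def\NK{N_{\cK}}\def\Ng{N_\gamma}\def\up{\overline p}\def\lo{\underline p}

\title{A Level Method for Conic Convex Programming\\ That Is Optimal in Each of Its Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We give a deterministic first-order algorithm, LMCC, for the conic program
\[
\min\{\rho(x)+\gamma(x):\ Ax-b\in\cK,\ x\in\chi\}.
\]
It uses three oracles: the gradient of $\gamma$, the projection onto $\cK$, and the proximal map of $\rho$ over $\chi$. We show that there is no trade-off among them. A single run finds an $\eps$-feasible and $\eps$-optimal point with $\cO(\Ng)$ gradients, $\cO(\NK)$ projections and $\cO(\Ng+\NK)$ proximal steps. Here $\Ng=\cO(\eps^{-1/2})$ does not depend on $A$, and $\NK$ does not depend on the smoothness of $\gamma$. The number $\NK$ is an explicit function of the singular values of $A$ and is never worse than $\cO(\eps^{-1})$. For every matrix $A$ with large enough kernel and cokernel, each of the three counts is optimal among deterministic methods up to an absolute constant, even if the other two oracles are free.
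\end{abstract}

\section{Introduction}
This paper determines how many calls to each oracle are needed to solve
\begin{equation}\label{P}
(P):\quad p^*=\min\{p(x):=\rho(x)+\gamma(x):\ Ax-b\in\cK,\ x\in\chi\}.
\end{equation}
The function $\rho$ is proper, closed and convex, and $\gamma:\R^n\to\R$ is convex with $L_\gamma$-Lipschitz gradient. The cone $\cK\subset\R^m$ is closed and convex, with dual cone $\cK^*$. The set $\chi\subset\operatorname{dom}\rho$ is convex and compact, and lies in a known ball of radius $D$. We are given $A$, $b$ and $L_\gamma$. The remaining data are reached through three oracles.

A \emph{gradient call} returns $\gamma(x)$ and $\nabla\gamma(x)$. A \emph{cone call} returns a Euclidean projection onto $\cK$. A \emph{prox call} takes $\bar x$ and $\eta>0$ and returns the solution and the value of
\begin{equation}\label{prox}
\min_{x\in\chi}\Big\{\rho(x)+\frac\eta2\norm{x-\bar x}^2\Big\}.
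\end{equation}
Our only regularity condition is the one used by Aybat and Iyengar~\cite{AI}.

\begin{assumption}\label{kkt}
$(P)$ is feasible, and some $y^*\in\cK^*$ satisfies $p(x)-\ip{y^*,Ax-b}\ge p^*$ for all $x\in\chi$.
\end{assumption}

Write $d_\cK$ for the distance to $\cK$. The assumption implies
\begin{equation}\label{below}
p(x)-p^*\ge-\norm{y^*}\,d_\cK(Ax-b),\qquad x\in\chi.
\end{equation}
We call $x\in\chi$ an \emph{$(\eps,R)$-solution} if $|p(x)-p^*|\le\eps$ and $d_\cK(Ax-b)\le\eps/R$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$, and let $\log^+=\max\{0,\log\}$. Put $H(\lambda):=\sum_i\log^+(\sigma_i/\lambda)$ and
\begin{equation}\label{N}
\Ng:=\max\Big\{1,\sqrt{L_\gamma D^2/\eps}\Big\},\qquad
\NK:=\min\Big\{s\ge1:\ H\Big(\frac{s\eps}{DR}\Big)\le s\Big\}.
\end{equation}
Substituting trial values of $s$ and using $\log^+t\le t^2$ gives
\begin{equation}\label{Nbounds}
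\NK\le\max\bigg\{1,\ \min\Big\{\frac{\sigma_1DR}{\eps},\ \Big(\frac{\norm A_FDR}{\eps}\Big)^{2/3},\ \operatorname{rank}(A)\log^+\frac{\sigma_1DR}{\eps}\Big\}\bigg\}.
\end{equation}

\subsection{Special cases}
Two examples from \cite{AI} show why the oracles should be counted separately.

\textbf{\emph{Games with resource constraints:}} Here $\gamma$ is the value of the opponent's maximization problem, so a gradient call is expensive. With $m$ resource constraints, LMCC makes $\cO(\eps^{-1/2})$ gradient calls, $\cO(m\log\eps^{-1})$ cone calls and $\cO(\eps^{-1/2}+m\log\eps^{-1})$ prox calls.

\textbf{\emph{Linear matrix inequalities:}} Here $Ax=\sum_jx_jA_j$, and a cone call is an eigenvalue decomposition. LMCC needs $\cO(1+(\norm A_FDR/\eps)^{2/3})$ of them, however large $L_\gamma$ is.

\subsection{Notation}
Norms are Euclidean or spectral, $\Ball$ is the unit ball, and $\Pi_Z$ is the projection onto $Z$. We write $\norm a_\Sigma^2=a^T\Sigma a$, and $|I|$ for the length of an interval. An affine function $\ell(x)=\ip{q,x}+c$ is identified with the pair $(q,c)$. The letter $C$ denotes absolute constants.

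\subsection{New results}
\begin{enumerate}[(a)]
\item If $\norm{y^*}\le R$, LMCC computes an $(\eps,R)$-solution with $\cO(\Ng)$ gradient calls, $\cO(\NK)$ cone calls and $\cO(\Ng+\NK)$ prox calls. The constants are absolute (Theorem~\ref{main}).
\item None of the three counts can be lowered by spending more on the other two. This holds matrix by matrix, for deterministic methods in high dimension (Theorem~\ref{lower}).
\item Restarts remove the need to know $\eps$ or a bound on $\norm{y^*}$ (Corollary~\ref{anytime}).
\end{enumerate}
The main point is that the three bounds in (a) hold in the same run. In particular, the prox count is a sum and not a product.

These are oracle bounds. Between calls, LMCC solves explicit convex log-determinant programs, which we assume are solved exactly, and it uses a singular value decomposition of $A$. We make no claim about running time, or about the convergence of dual iterates.

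\subsection{Previous work}
Aybat and Iyengar~\cite{AI} proved that their augmented Lagrangian method ALCC needs $\cO(\eps^{-1})$ inner steps up to a logarithmic factor. Each step calls all three oracles. Later analyses of such methods include \cite{NPG,LZ,BL,SGW}. The primal-dual method of Chen, Lan and Ouyang~\cite{CLO} needs $\cO(\Ng+\sigma_1DR/\eps)$ steps. Ouyang and Xu~\cite{OX} showed that this is optimal for the worst matrix of a given norm.

The closest result to (a) is the gradient sliding method of Lan and Ouyang~\cite{LO}. It makes $\cO(\Ng)$ gradient calls and $\cO(\Ng+\sigma_1DR/\eps)$ calls to the other oracles. By \eqref{Nbounds}, our counts are never of larger order. The last two are smaller by a power of $\eps$ when, for instance, $\norm A_F$ is comparable to $\sigma_1$.

Several papers exploit low rank or spectral decay. Lee, Sidford and Wong~\cite[\S11.4]{LSW} treat a few linear equations by dual cutting planes. Xu~\cite{Xu} runs an accelerated method inside a dual cutting-plane method. This covers $m$ nonlinear constraints, which we do not treat, but it multiplies the accelerated count by $m$ and by logarithms. Karmarkar, O'Carroll and Sidford~\cite[Theorem~1.5]{KOS} solve Euclidean bilinear games with $\cO((\norm A_F/\eps)^{2/3})$ matrix-vector products, and give analogous Schatten norm bounds. In their model the composite terms are known, so the calls counted here are free. Rodomanov and Nesterov~\cite{RN} and Obozov and Gasnikov~\cite{OG} interpolate between cutting-plane and dimension-free rates for a single oracle. The latter combine a regularized determinant with acceleration, as we also do.

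We borrow several ideas. Lemma~\ref{stretch} is a penalized form of the inscribed ellipsoid argument of \cite{TKE}. Lemma~\ref{path} adapts the elliptical potential computation of online learning. Levels and certificates come from \cite{LNN,NOR}, and the averaged gradient point is Nesterov's, as used in \cite{Lan}. The pairing of a prox call with a cone call comes from projective splitting~\cite{ES}. The lower bounds use resisting oracles~\cite{NY} with hidden orthogonal directions, as \cite{WS} does for proximal oracles.

\section{Preliminaries}
\subsection{Accelerated proximal gradient algorithm}
We use the following result only to find a starting point.

\begin{lemma}[{\cite[Theorem 4.4]{BT}}]\label{apg}
If $\chi\subset\Ball$ and $L\ge L_\gamma$ is positive, then $k$ steps of FISTA started at $0$ give $x\in\chi$ with $p(x)\le\min_\chi p+2L/(k+1)^2$. Each step makes one gradient call and one prox call.
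\end{lemma}

\subsection{Two potential functions and their properties}
The lemmas of this subsection are proved in the appendix. For a symmetric matrix $S\succ0$ let
\[
V(S):=\operatorname{tr}(S^2-I)-\log\det S^2 .
\]
This function is convex and nonnegative, and it has compact sublevel sets. If $S\preceq I$, then $V(S)\le-\log\det S^2$.

\begin{lemma}\label{stretch}
Let $S,S'\succ0$, $g\neq0$ and $2|\ip{g,d}|\ge\norm{S'g}$. Then there is $\tilde S\succ0$ with
\[
V(\tilde S)\le\tfrac12\big(V(S)+V(S')\big)+\norm d^2-\log\tfrac98
\]
such that $\norm{\tilde Sh}\le(t+t')/2$ whenever $\norm{Sh}\le t$, $\norm{S'h}\le t'$ and $|t-t'|=2|\ip{h,d}|$.
\end{lemma}

\begin{lemma}\label{path}
If the polygonal path $0,\beta_1,\dots,\beta_t$ has length $P$, then some $0\prec S\preceq I$ satisfies $V(S)\le2P$ and $\norm{S\beta_i}\le2$ for all $i$.
\end{lemma}

Next let $f:\R\to[0,\infty]$ be closed and convex, with a bounded domain of positive length. Define
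\[
I(f):=\{f\le\min f+1\},\qquad \Theta(f):=\min f-\log|I(f)| .
\]

\begin{lemma}\label{line}
Let $f$ and $\tilde f$ be two such functions, and let $\alpha$ be the midpoint of $I(f)$.
\begin{enumerate}[(a)]
\item If $\tilde f\ge f$ and $\tilde f(\alpha)>\min f+1$, then $\Theta(\tilde f)\ge\Theta(f)+1/11$.
\item If $\zeta\in\partial f(\alpha)$, then $|\zeta(\alpha'-\alpha)|\le1+2(f(\alpha')-\min f)$ for all $\alpha'$.
\item If $f\le W$ on an interval of length $\eps/2$, then $\Theta(f)\le2W+\log(2/\eps)$.
\item Let $0<\mu\le\frac12$, and suppose $f((1-\mu)\alpha'+\mu\alpha^*)\le\tilde f(\alpha')+\mu W$ for some $\alpha^*$ and all $\alpha'$. Then $\min\tilde f\ge\min f-\mu W$ and $\Theta(\tilde f)\ge\Theta(f)-\mu(W+2)$.
\end{enumerate}
\end{lemma}

\section{LMCC Algorithm}
Given $\eps,R>0$, the algorithm looks for $\bar x\in\chi$ with
\begin{equation}\label{goal}
p(\bar x)+R\,d_\cK(A\bar x-b)\le p^*+\eps .
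\end{equation}
Translate and scale $x$, and multiply the constraint by $R$. This preserves the oracles and the numbers \eqref{N}, so we assume $\chi\subset\Ball$ and $D=R=1$. Let $M\ge40$ be an absolute constant, to be fixed in the proof of Theorem~\ref{main}. Set
\[
L=\Ng^2\eps,\quad \lambda=\NK\eps,\quad T=\max\{\NK,\Ng\},\quad B=\frac T{\NK},\quad r^2=\frac1{100\NK},\quad J=\lceil\log_8\Ng^2\rceil .
\]
The run is divided into \emph{phases} with decreasing indices $j\in\{0,\dots,J\}$. Phase $j$ uses
\[
\tau_j=\frac{4^j\eps}2,\quad \eta_j=32T\tau_j,\quad \theta_j=\min\Big\{1,\frac{\tau_j\Ng}{ML}\Big\},\quad \Lambda_j=\frac{M^2T}{16^j\eps},\quad \nu_j=\frac{\tau_j\sqrt T}{M}.
\]
We write $\tau,\eta,\theta,\nu$ for the current values. Direct substitution, with $4^J\le4T^{3/2}$ for the last inequality, gives
\begin{equation}\label{par}
\lambda\le\frac\eta{16},\quad \lambda r^2\le\frac\tau{50},\quad L\theta\le\frac{\tau\Ng}M\le\frac\eta8,\quad \frac{1-\theta}\theta\le\frac{4\Lambda_j\tau\Ng}{MT},\quad L\le4\Lambda_j\nu^2,\quad \Lambda_j\nu\ge1 .
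\end{equation}
Apply $t\mapsto\min\{1,\lambda/\sqrt t\}$ to the eigenvalues of $A^TA$ and of $AA^T$, and call the resulting matrices $S_1$ and $S_2$. Then
\begin{equation}\label{shape}
0\prec S_i\preceq I,\qquad \norm{AS_1}\le\lambda,\qquad\norm{S_2A}\le\lambda,\qquad V(S_i)\le2H(\lambda)\le2\NK .
\end{equation}

\paragraph{Bounds on $p^*$.}
By Lemma~\ref{apg}, $\cO(\Ng)$ gradient and prox calls give $x_0\in\chi$ with $p(x_0)\le p^*+\eps$. We make a gradient call at $x_0$ and compute $s_0=\Pi_\cK(Ax_0-b)$.

Let $\cA$ be the set of affine functions $\ell=(q,c)$ that satisfy $\ell(x_0)\ge\gamma(x_0)-5L$ and
\begin{equation}\label{model}
\ell(\tilde x)+\tfrac1{2L}\norm{q-\nabla\gamma(\tilde x)}^2\le\gamma(\tilde x)
\end{equation}
for $\tilde x=x_0$ and for every later gradient point $\tilde x$. Inequality \eqref{model} says that $\ell$ lies below the tangent of $\gamma$ at $\tilde x$ plus $\frac L2\norm{\cdot-\tilde x}^2$. The set $\cA$ is convex and compact, and it contains the tangent of $\gamma$ at every point of $2\Ball$. We denote the tangent at the latest gradient point by $\hat\ell$.

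An \emph{upper cut} is a function
\[
u_i(w,\ell)=\rho(x_i)+\ell(x_i)-\ip{w,Ax_i-b-s_i},\qquad x_i\in\chi,\ s_i\in\cK .
\]
A \emph{lower cut} is an affine function $\phi_i$ that is at most $p$ on the feasible set of $(P)$. We begin with $u_0$ and $\phi_0\equiv p(x_0)-\eps$. The cuts collected so far define
\[
\up:=\max_{w\in\Ball,\,\ell\in\cA}\ \min_i u_i(w,\ell),\qquad \lo:=\min_{z\in\Ball}\ \max_i\phi_i(z).
\]
During the run $\up$ never increases and $\lo$ never decreases. The initial interval $I_0=[\lo,\up]$ has length $\eps+d_\cK(Ax_0-b)\le\eps+2\sigma_1$. By the minimax theorem there are convex weights $\pi_i$ with $\up=\max_{w,\ell}\sum_i\pi_iu_i(w,\ell)$. We call $\bar x=\sum_i\pi_ix_i$ the \emph{incumbent}.

\begin{lemma}\label{cert}
$p(\bar x)+d_\cK(A\bar x-b)-p^*\le\up-\lo$.
\end{lemma}
\begin{proof}
Take for $\ell$ the tangent at $\bar x$ and maximize $\sum_i\pi_iu_i$ over $w$. Since $\rho$ is convex and $\sum_i\pi_is_i\in\cK$, we get $\up\ge p(\bar x)+d_\cK(A\bar x-b)$. Evaluating the lower cuts at a solution of $(P)$ gives $\lo\le p^*$.
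\end{proof}

\paragraph{The two localization problems.}
We maintain an affine function $\psi$ of $\ell$, initially zero. On entering phase $j$ we add to it the term
\begin{equation}\label{psi}
\Lambda_j\Big(\max_{\ell'\in\cA}\ell'(\bar x)-\ell(\bar x)\Big),
\end{equation}
with $\bar x$ and the maximum frozen at that moment. Thus $\psi\ge0$ on $\cA$.

Each upper cut with $i\ge1$ carries a tolerance $\kappa_i$, defined in Section~\ref{sec:epoch}. If the cut is made in phase $j$, it also carries the nonzero vector
\[
g_i:=\Big(-\frac r{\sqrt B}(Ax_i-b-s_i),\ \nu_j\,\iota_j(x_i,1)\Big)\in\R^m\times(\R^{n+1})^{J+1},
\]
where $\iota_j$ embeds $\R^{n+1}$ as the $j$-th factor. For a level $\alpha$ define
\begin{align*}
F_1(\alpha)&:=\min_{z\in\Ball,\ S\succ0}\Big\{\frac{\norm z^2}{r^2}+V(S):\ r\norm{S\nabla\phi_i}\le\alpha-\phi_i(z)+r\norm{S_1\nabla\phi_i},\ i\ge1\Big\},\\
F_2(\alpha)&:=\min_{w\in\Ball,\ \ell\in\cA,\ S\succ0}\Big\{\frac{B\norm w^2}{r^2}+\psi(\ell)+V(S):\ \norm{Sg_i}\le u_i(w,\ell)+\kappa_i-\alpha-\tau,\ i\ge1\Big\}.
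\end{align*}
We call the right-hand sides of the constraints \emph{slacks}. Let $f:=110(F_1+F_2/B)$ on $I_0$, and $f:=\infty$ elsewhere. Both problems are jointly convex in $\alpha$ and their variables, and their objectives have compact sublevel sets. Hence $f$ is closed, convex and nonnegative, and finite values are attained.

When a value is finite, Lagrange multipliers exist, because shrinking $S$ makes every constraint that involves the variables strict. In the Lagrangian of the second problem, $\ell$ enters through a term $-\Lambda\ell(\hat x)$. Here $\Lambda\ge\Lambda_j$, and $\hat x\in\chi$ is a weighted mean of the incumbents in $\psi$ and the points $x_i$. We call $\hat x$ the \emph{anchor}.

\begin{lemma}\label{growth}
Let $z$ and $(w,\ell)$ come from solutions of the two problems at level $\alpha$. There are $\zeta_1,\zeta_2\in\R$ with the following property. Any points $(z',S')$ and $(w',\ell',S'')$ that are feasible at a level $\alpha'$ have objective values at least
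\begin{gather*}
F_1(\alpha)+\zeta_1(\alpha'-\alpha)+\norm{z'-z}^2/r^2,\\
F_2(\alpha)+\zeta_2(\alpha'-\alpha)+B\norm{w'-w}^2/r^2+\Lambda(\ell-\ell')(\hat x),
\end{gather*}
respectively. Moreover, $\norm{q-q'}^2\le4L(\ell-\ell')(\hat x)$ for all $\ell'\in\cA$.
\end{lemma}
\begin{proof}
Each solution minimizes the corresponding Lagrangian. The Lagrangians are affine in $\alpha$ and separate into blocks. They are quadratic in $z$ and $w$, and affine in $\ell$. This gives the two bounds and shows that $\ell$ maximizes $\ell(\hat x)$ over $\cA$. By \eqref{model}, the function $\frac12(\ell+\ell')+\norm{q-q'}^2/(8L)$ lies in $\cA$. Comparing it with $\ell$ at $\hat x$ gives the last claim.
\end{proof}

\medskip\hrule\smallskip
\noindent\textbf{Algorithm LMCC}$(\eps,R)$
\begin{enumerate}[1:]\itemsep0pt
\item Compute $x_0$, $s_0$, $\cA$, $u_0$ and $\phi_0$.
\item If $\up-\lo\le\eps$, return the incumbent.
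\item Let $j\le J$ be the largest integer with $8^j\eps<\up-\lo$. If this phase is new, add \eqref{psi} to $\psi$.
\item Let $\alpha$ be the midpoint of $I(f)$. Run \textsc{Epoch}$(\alpha)$ and go to line 2.
\end{enumerate}
\hrule\medskip
Lemma~\ref{compare} will show that $f$ is finite on an interval of positive length whenever line 4 is reached.

\subsection{Epoch}\label{sec:epoch}
Let $z_0$ and $w_0$ come from the solutions of the two problems at level $\alpha$. The epoch makes a single cone call, which is an augmented Lagrangian multiplier update:
\[
s=\Pi_\cK(Az_0-b-\lambda w_0),\qquad y=w_0-(Az_0-b-s)/\lambda .
\]
By Moreau's decomposition, $y\in\cK^*$ and $\ip{y,s}=0$. Set $Z=z_0+rS_1\Ball$, $z=z_0$ and $\xi=0$. The following pass is repeated as long as $f(\alpha)$ exceeds its value at the start of the epoch by at most $1$.

\begin{enumerate}[E1.]
\item Take $w$, $\ell$ and $\hat x$ from the current second problem, and check whether
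\begin{equation}\label{test}
(\ell-\hat\ell)(x)\le\tfrac\eta8\norm{x-z}^2+\tfrac\tau4\quad\text{for all }x\in\R^n .
\end{equation}
If not, make a gradient call at $(1-\theta)\hat x+\theta z$, update $\cA$ and $\hat\ell$, and end the pass.
\item Make a prox call at $z-(\nabla\hat\ell-A^Tw)/\eta$ with weight $\eta$. Let $x$ be the result, and put
\[
e=z-x,\qquad v=\eta e-\nabla\hat\ell+A^Tw,\qquad \kappa=\tfrac\eta8\norm e^2+\tfrac\lambda2\norm{w_0-y}^2+\tfrac\tau4 .
\]
Let $u$ be the upper cut defined by $(x,s)$. If $u(w,\ell)+\kappa\le\alpha+\tau$, add $u$ with tolerance $\kappa$ and end the pass.
\item Store the affine function
\[
\phi(z')=\rho(x)+\ip{v,z'-x}+\hat\ell(z')-\ip{y,Az'-b}.
\]
Set $\xi\gets\xi+\tau/\eta+\norm e^2$. If $\xi\le2r^2$, set $z\gets\Pi_Z(x)$. Otherwise add, as a lower cut, the average of the functions stored in this epoch.
\end{enumerate}
The vector $v$ is a subgradient of $\rho$ relative to $\chi$ at $x$. Since also $\hat\ell\le\gamma$ and $y\in\cK^*$, the average in E3 is a valid lower cut.

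\begin{lemma}\label{gain}
A new lower cut raises $F_1(\alpha)$ by more than $1/110$. A new upper cut raises $F_2(\alpha)$ by more than $1/110$.
\end{lemma}
\begin{proof}
We may assume that the new value is finite.

\emph{Lower cuts.} The definitions and $\ip{y,s}=0$ give the identity
\[
\phi(z')=u(w,\ell)-(\ell-\hat\ell)(x)+\eta\ip{e,z'-x}+\ip{w-y,Az'-b-s}.
\]
Let $z'\in Z$, so that $\norm{A(z'-z_0)}\le\lambda r$. While the epoch lasts, $F_2(\alpha)$ has risen by at most $B/110$, so $\norm{w-w_0}\le r$ by Lemma~\ref{growth}. Since $Az_0-b-s=\lambda(w_0-y)$, the last term is at least
\[
\lambda\big(\norm{w_0-y}^2-2r\norm{w_0-y}-r^2\big)\ge\tfrac\lambda2\norm{w_0-y}^2-3\lambda r^2 .
\]
Also $2\ip{e,z'-x}=\norm e^2+\norm{z'-x}^2-\norm{z'-z}^2$. In E3 we know that \eqref{test} holds and that $u(w,\ell)>\alpha+\tau-\kappa$. With \eqref{par} we obtain
\[
\phi(z')-\alpha\ge\tfrac\tau4+\tfrac\eta4\norm e^2+\tfrac\eta2\big(\norm{z'-\Pi_Z(x)}^2-\norm{z'-z}^2\big).
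\]
Summed over the stored functions, the right-hand side telescopes to at least $\eta\xi/4-\eta r^2/2>0$. So the new cut $\bar\phi$ exceeds $\alpha$ on all of $Z$, which means that its slack at $z_0$ is negative. In particular $\nabla\bar\phi\ne0$, because the new problem is feasible.

Let $(z_0,S)$ and $(z',S')$ be the old and new solutions, and let $\delta$ be the increase in value. Apply Lemma~\ref{stretch} with $g=r\nabla\bar\phi$ and $d=(z_0-z')/(2r)$. Taking $h=r\nabla\phi_i$ and $t,t'$ equal to the two slacks shows that $(\frac12(z_0+z'),\tilde S)$ is feasible for the old problem. At the midpoint, the quadratic term lies $\norm d^2$ below its average. Hence $0\le\delta/2-\log\frac98$.

\emph{Upper cuts.} Let $(w,\ell,S)$ and $(w',\ell',S')$ be the old and new solutions. Suppose that the increase $\delta$ is at most $1$. Lemma~\ref{growth} gives $B\norm{w-w'}^2/r^2\le\delta$ and $0\le(\ell-\ell')(\hat x)\le\delta/\Lambda_j$. With \eqref{par}, it also gives
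\[
\norm{q-q'}\le4\nu_j\sqrt\delta,\qquad |c-c'|\le\delta/\Lambda_j+\norm{q-q'}\le5\nu_j\sqrt\delta .
\]
Let $d$ have first block $\sqrt B(w-w')/(2r)$. Let its $k$-th factor be $(\ell-\ell')/(2\nu_k)$ for $k\ge j$, and $0$ for $k<j$. Then
\[
\norm d^2\le\tfrac14\delta+\tfrac{41}4\cdot\tfrac{16}{15}\delta\le11.5\,\delta .
\]
Every cut so far was made in a phase $k\ge j$. So for each $i$, the slacks at the two solutions differ by exactly $2\ip{g_i,d}$. The new cut has nonpositive slack at the old solution, so Lemma~\ref{stretch} applies with $g$ equal to its vector. The midpoint, together with $\tilde S$, is feasible for the old problem. Therefore $0\le12\delta-\log\frac98$, and $\delta>1/110$.
\end{proof}

\begin{lemma}\label{lazy}
Suppose a gradient call is made in E1 with data $\ell,\hat x,\Lambda,z$, and the next one is made in the same phase with data $\ell',z'$. Then
\begin{equation}\label{trigger}
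T\norm{z'-z}^2+4\Lambda(\ell-\ell')(\hat x)>\frac{MT}{4\Ng}.
\end{equation}
\end{lemma}
\begin{proof}
Let $\hat\ell$ be the tangent found by the first call. For every $x$, \eqref{model} gives
\[
(\ell'-\hat\ell)\big((1-\theta)\hat x+\theta x\big)\le\tfrac12L\theta^2\norm{x-z}^2 .
\]
Since $\hat\ell\in\cA$, we have $\hat\ell(\hat x)\le\ell(\hat x)$. Hence
\[
(\ell'-\hat\ell)(x)\le L\theta\norm{x-z'}^2+L\theta\norm{z'-z}^2+\tfrac{1-\theta}\theta(\ell-\ell')(\hat x).
\]
If \eqref{trigger} were false, then \eqref{par} would give \eqref{test} for $(\ell',z')$, and the second call would not be made.
\end{proof}

\begin{lemma}\label{cost}
An epoch makes one cone call, at most $4B$ prox calls and at most $6B$ gradient calls. If $B=1$, it makes at most one gradient call, and that call uses the second problem as it stood at the start of the epoch.
\end{lemma}
\begin{proof}
By Lemma~\ref{gain}, a lower cut ends the epoch, and there are at most $B+1$ upper cuts. Step E3 is executed at most $2r^2\eta/\tau+1\le B+1$ times. This bounds the prox calls.

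If a gradient call is followed at once by another, then $z'=z$ in \eqref{trigger}. By Lemma~\ref{growth}, the first of the two raised $F_2(\alpha)$ by more than $1$. This happens at most $B/110$ times. Every other gradient call is followed by a prox call or ends the epoch.

If $B=1$, any cut ends the epoch, so the first gradient call sees the initial problem. A second call would contradict \eqref{trigger}, whose left side would be at most $4/100+4/110$.
\end{proof}

\subsection{Convergence properties of LMCC}
Let $f_k$ be the function $f$ at the start of epoch $k$, and let $m_k=\min f_k$. Fix any $N$ such that line 4 is reached at least $N$ times. For an upper cut made in phase $j$ while $z=z_i$, put
\[
\beta_i=\frac{16\sqrt T}M\,\iota_j(z_i,1).
\]
Let $P$ be the length of the path $0,\beta_1,\beta_2,\dots$ through the cuts of the first $N-1$ epochs, and set
\begin{equation}\label{W}
W:=110\big((204+16M^2)\NK+2P/B\big).
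\end{equation}

\begin{lemma}\label{compare}
At the start of each epoch $k\le N$, the first problem has a point that is feasible for all $\alpha\ge\lo$, and the second has a point that is feasible for all $\alpha\le\up-\tau$. Their objective values, weighted as in $f$, sum to at most $W$. In particular, $f_k\le W$ on an interval of length $\eps/2$.
\end{lemma}
\begin{proof}
For the first problem take $S_1$ and a point $z$ attaining $\lo$. By \eqref{shape}, the objective is at most $102\NK$.

For the second, take $(w,\ell)$ attaining $\up$. Take $S=\operatorname{diag}(S_2,S_3)$, where $S_3$ is given by Lemma~\ref{path} for the path above. Consider cut $i$, with the quantities that were current when it was made. We have
\[
Ax_i-b-s_i=-Ae+A(z_i-z_0)+\lambda(w_0-y).
\]
By \eqref{shape}, Lemma~\ref{path}, Young's inequality and \eqref{par},
\begin{align*}
\norm{Sg_i}&\le r\lambda\big(\norm e+r+\norm{w_0-y}\big)+\nu\norm e+\tfrac\tau8\\
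&\le\tfrac\lambda2\norm e^2+\tfrac\lambda2\norm{w_0-y}^2+2\lambda r^2+\tfrac\tau{2M}\big(T\norm e^2+1\big)+\tfrac\tau8\ \le\ \kappa_i .
\end{align*}
Since $u_i(w,\ell)\ge\up$, this proves feasibility.

It remains to bound $\psi(\ell)$. Let $\bar x,\pi,\up_j,\lo_j$ be the data on entering phase $j$, and let $\ell'$ attain the maximum in \eqref{psi}. Then
\[
(\ell'-\ell)(\bar x)=\sum_i\pi_i\big(u_i(w,\ell')-u_i(w,\ell)\big)\le\up_j-\up\le\up_j-\lo_j .
\]
For $j<J$ this is at most $8^{j+1}\eps$. Phase $J$ can only be entered at the first epoch. Then $\bar x=x_0$, and the left side is at most $5L\le8^{J+1}\eps$. Hence $\psi(\ell)\le\sum_j\Lambda_j8^{j+1}\eps\le16M^2T$.

The second objective is therefore at most $100T+16M^2T+2\NK+2P$, which gives the bound $W$. Finally, $\up-\tau-\lo>8^j\eps-4^j\eps/2\ge\eps/2$.
\end{proof}

\begin{lemma}\label{stable}
Let epochs $k\le k'$ belong to the same phase. Let $z_0,\ell,\hat x,\Lambda$ be the data at the start of epoch $k$, and let $z_0',\ell'$ be the data in any pass of epoch $k'$. Then
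\[
\norm{z_0'-z_0}^2/r^2+\Lambda(\ell-\ell')(\hat x)/B\le1+m_{k'}-m_k .
\]
\end{lemma}
\begin{proof}
Let $\alpha,\alpha'$ be the two levels, and let $\delta=m_{k'}-m_k\ge0$. The later solutions are feasible at level $\alpha'$ for the earlier problems, and their weighted objective is at most $m_{k'}+2$. In particular $f_k(\alpha')\le m_k+\delta+2$. By Lemma~\ref{growth}, $110(\zeta_1+\zeta_2/B)\in\partial f_k(\alpha)$. Lemmas~\ref{growth} and~\ref{line}(b) now bound $110$ times the left side by $(\delta+2)+1+2(\delta+2)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $(P)$ be feasible and let $\eps,R>0$. Then LMCC$(\eps,R)$ returns $\bar x\in\chi$ satisfying \eqref{goal} after at most
\[
C\Ng\ \text{gradient calls},\qquad C\NK\ \text{cone calls},\qquad C(\Ng+\NK)\ \text{prox calls}.
\]
If Assumption~\ref{kkt} holds with $\norm{y^*}\le R$, then LMCC$(\eps,2R)$ returns an $(\eps,R)$-solution within bounds of the same form.
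\end{theorem}
\begin{proof}
Correctness follows from Lemma~\ref{cert}. Until $M$ is fixed, the constants $C$ below do not depend on it.

\emph{Step 1: phases.} We have $\log(1+2\sigma_1/\eps)\le\log3+H(\lambda)+\log\NK\le C\NK$. So the number $N_0$ of phases visited satisfies
\[
N_0\le C\NK,\qquad N_0\le J+1\le C\sqrt{\Ng}.
\]

\emph{Step 2: epochs in terms of $W$.} If epochs $k$ and $k+1$ are in the same phase, then $m_{k+1}\ge m_k$, and Lemma~\ref{line}(a) gives $\Theta(f_{k+1})\ge\Theta(f_k)+1/11$.

Suppose instead that epoch $k$ is the last one of phase $j$. Let $\lo,\up$ be the bounds at its start, and let $\mu=2^{-j-1}$, so that $\mu(\up-\lo)\ge\tau_j$. Take any $\alpha$ with $f_{k+1}(\alpha)<\infty$. The corresponding solutions are feasible for the problems of epoch $k$, at levels $\alpha$ and $\alpha-\tau_j$ respectively, and their objective values there are no larger. Mix them with the points of Lemma~\ref{compare}, giving the latter weight $\mu$. Both mixtures are feasible at level $(1-\mu)\alpha+\mu\lo$. Thus
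\[
f_k\big((1-\mu)\alpha+\mu\lo\big)\le f_{k+1}(\alpha)+\mu W ,
\]
and Lemma~\ref{line}(d) applies. The values of $\mu$ over all phases sum to at most $1$.

Let $\Delta$ be the sum of $m_{k+1}-m_k$ over those $k<N$ at which the phase does not change. Since $m_1\ge0$ and $m_N\le W$, we get $\Delta\le2W$. Since $\Theta(f_1)\ge-\log|I_0|$, Lemma~\ref{line}(c) gives
\[
(N-N_0)/11\le3W+2+\log(2+4\sigma_1/\eps).
\]
By Step 1 and $W\ge\NK$, it follows that $N\le CW$.

\emph{Step 3: the path length.} In E3 the point $z$ moves by at most
\[
\norm e\le\tfrac12\sqrt{\eta/\tau}\,\big(\tau/\eta+\norm e^2\big).
\]
So within one epoch it travels at most $6\sqrt Tr^2$. Between epochs $k$ and $k+1$ of one phase it moves by at most $r(2+m_{k+1}-m_k)$, by Lemma~\ref{stable}. On entering a phase, $\iota_j(z,1)$ jumps by at most $5$. Therefore
\[
P\le\frac{16\sqrt T}M\Big(6\sqrt Tr^2N+r(2N+\Delta)+5N_0\Big)\le\frac{CB}M(N+\Delta+\NK)\le\frac{CBW}M .
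\]
Here we used $Tr^2\le B$, $\sqrt Tr\le B$ and $\sqrt TN_0\le CT=CB\NK$. Now fix $M$ so large that this gives $220P/B\le W/2$. Then \eqref{W} yields $W\le C\NK$, and hence $N,\Delta\le C\NK$.

So the algorithm stops after $\cO(\NK)$ epochs. By Lemma~\ref{cost} it makes $\cO(\NK)$ cone calls, and $\cO(T)$ prox and gradient calls. This proves all three bounds when $\Ng\ge\NK$.

\emph{Step 4: gradient calls when $\Ng<\NK$.} Now $B=1$. Consider two consecutive gradient calls of one phase, made in epochs $k<k'$, and put $\delta=m_{k'}-m_k$. By Lemmas~\ref{cost} and~\ref{stable}, the left side of \eqref{trigger} is at most
\[
Tr^2\big(2+\sqrt{1+\delta}\big)^2+4(1+\delta)\le5(1+\delta).
\]
Since $M\ge40$, we get $\delta\ge\NK/\Ng$. The epochs therefore contain at most $N_0+\Delta\Ng/\NK\le C\Ng$ gradient calls.

Finally, \eqref{goal} with $2R$ in place of $R$, combined with \eqref{below}, shows that the output is an $(\eps,R)$-solution. Doubling $R$ at most doubles $\NK$.
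\end{proof}

\begin{corollary}\label{anytime}
Under Assumption~\ref{kkt}, and without knowing $\norm{y^*}$, one can generate a sequence in $\chi$ whose limit points all solve $(P)$. For every $\eps\in(0,1)$, its terms are $(\eps,1)$-solutions after $\cO(\eps^{-1/2})$ gradient calls and $\cO(\eps^{-1})$ other calls, with constants depending only on $L_\gamma$, $D$, $\norm{y^*}$ and $\sigma_1$. With $\norm A_F$ in place of $\sigma_1$, the latter count is $\cO(\eps^{-2/3})$.
\end{corollary}
\begin{proof}
Start with $R=1$. For $i=0,1,\dots$ run LMCC$(2^{-i},R)$. If the output has $d_\cK(A\bar x-b)>2^{1-i}/R$, double $R$ and repeat the run. By \eqref{below} and \eqref{goal}, this can occur only while $R<2\norm{y^*}$. The accepted point satisfies
\[
d_\cK(A\bar x-b)\le2^{1-i},\qquad -2^{1-i}\norm{y^*}\le p(\bar x)-p^*\le2^{-i}.
\]
Summing the bounds of Theorem~\ref{main} with \eqref{Nbounds} gives the counts. Limit points are optimal because $p$, $\chi$ and $\cK$ are closed.
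\end{proof}

\section{Lower bounds}
One adversary serves both the cone oracle and the prox oracle.

\begin{lemma}\label{resist}
In a Euclidean space, let a $k$-dimensional subspace $E$, a unit vector $e_0$ and a $2t$-dimensional subspace $E'$ be mutually orthogonal. Let $\cW\subset E$ be a centered ellipsoid whose semi-axes have geometric mean $\omega>0$ and maximum $\Omega$. Put
\[
\underline g=\frac{\omega\exp(-7t/k)}{90\sqrt k}.
\]
Any $t$ adaptive queries can be answered by projections onto a cone $\cC=\{x:\ip{v_i,x}\le0,\ i\le t\}$ such that the following hold.
\begin{enumerate}[(a)]
\item $v_i=w_i-g_ie_i-\Omega e_0$, with $w_i\in\cW$, scalars $g_i\ge\underline g$, and orthonormal $e_1,\dots,e_t\in E'$. The vector $e_t$ is orthogonal to the last query.
\item There are $w^+,w^-\in\cW$ and a unit vector $h\perp v_1,\dots,v_{t-1}$ with $\pm\ip{w^\pm-\Omega e_0,h}\ge\underline g$. The first $t-1$ answers remain correct if $v_t$ is replaced by either of $w^\pm-\Omega e_0$.
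\end{enumerate}
\end{lemma}
The proof is in the appendix.

\begin{theorem}\label{lower}
Fix $\eps,D,R,L_\gamma>0$, an integer $t\ge1$, and a matrix $A$ with $\min\{m,n\}\ge\operatorname{rank}(A)+3t+1$. Suppose a deterministic algorithm returns an $(\eps,R)$-solution of every instance with these data that satisfies Assumption~\ref{kkt} with $\norm{y^*}\le R$. Whatever its use of the other two oracles:
\begin{enumerate}[(a)]
\item if it always makes fewer than $t$ gradient calls, then $\Ng\le Ct$;
\item if it always makes fewer than $t$ cone calls, then $\NK\le Ct$;
\item if it always makes fewer than $t$ prox calls, then $\Ng+\NK\le Ct$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\rho=0$, $\chi=D\Ball$ and $\cK=\R^m$. The claim is then the classical bound~\cite{NY,Dr}: in dimension greater than $t$, a deterministic method with $t$ gradient calls has error at least $L_\gamma D^2/(Ct^2)$ on some convex $L_\gamma$-smooth function with a minimizer in $D\Ball$.

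For (b) and (c), write $\bar\sigma_k=(\sigma_1\cdots\sigma_k)^{1/k}$. To prove $\NK\le Ct$ it suffices to show
\begin{equation}\label{gm}
\bar\sigma_k\le\exp(7t/k)\,\lambda\quad\text{for all }k\le\min\{t,\operatorname{rank}A\},\qquad\text{where }\lambda:=\frac{Ct\eps}{DR}.
\end{equation}
Indeed, \eqref{gm} gives $\sigma_i\le\exp(7)\lambda$ for $i\ge t$, and then $H(\exp(7)\lambda)\le7t$. Below we pad the algorithm's calls to exactly $t-1$ with dummy queries.

(b) Apply Lemma~\ref{resist} in $\R^m$, with last query $0$. Let $E$ be spanned by the $k$ leading left singular vectors, let $\cW=E\cap A(D\Ball)$, and take $e_0$ and $E'$ in $\ker A^T$. Thus $\omega=D\bar\sigma_k$. Let $p=0$, $\chi=D\Ball$ and $b=\Omega e_0$, and answer cone calls by $I-\Pi_\cC$.

Let $x$ be the output. Choose the sign for which $\pm\ip{Ax-b,h}\le0$, and let $\cK$ be generated by $v_1,\dots,v_{t-1}$ and $w^\pm-\Omega e_0$. By Moreau's decomposition, the answers were projections onto $\cK$. The instance is feasible, with $y^*=0$. Consider
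\[
h'=\mp h+e_1+\dots+e_{t-1}-(\underline g/\Omega)e_0 .
\]
It has nonpositive inner product with every generator of $\cK$. Also $\ip{Ax-b,h'}\ge\underline g$ and $\norm{h'}\le2\sqrt t$. Hence $\eps/R\ge d_\cK(Ax-b)\ge\underline g/(2\sqrt t)$, which gives \eqref{gm}.

(c) Apply the lemma in $\R^n$, with $\chi=\cC\cap D\Ball$ and $\rho=\Omega\ip{e_0,\cdot}$. A prox call is a projection onto $\chi$, that is, a projection onto $\cC$ followed by one onto $D\Ball$. Treat the output $x$ as the last query. Since $x\in\chi$ and $x\perp e_t$,
\begin{equation}\label{out}
\rho(x)\ge\ip{w_t,x}.
\end{equation}
Let $a=\sum_{i=1}^te_i/g_i-e_0/\Omega$ and $\Gamma=1/\norm a\ge\underline g/\sqrt{2t}$. The point $x^\circ=D\Gamma a$ lies in $\chi$, and $\rho(x^\circ)=-D\Gamma$.

First let $E$ be spanned by the $k$ leading right singular vectors, let $\cW=E\cap A^T(R\Ball)$, and take $e_0$ and $E'$ in $\ker A$. Let $\gamma=0$, $b=0$ and $\cK=\{0\}$. The weights $\pi_i=\Gamma^2/g_i^2$ sum to $1-\Gamma^2/\Omega^2$, so $\sum_i\pi_iw_i=A^Ty^*$ for some $\norm{y^*}\le R$. For all $x'\in\chi$,
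\[
\rho(x')\ge\rho(x')+\sum_i\pi_i\ip{v_i,x'}=\ip{y^*,Ax'}-\Gamma^2\ip{a,x'}\ge\ip{y^*,Ax'}-D\Gamma .
\]
So $p^*=-D\Gamma$, and Assumption~\ref{kkt} holds. By \eqref{out}, $2\eps\ge p(x)-p^*+R\norm{Ax}\ge D\Gamma$. This gives \eqref{gm}.

Next take $\cK=\R^m$, $k=t$ and $\gamma=\frac12L_\gamma\norm{\Pi_E(\cdot)}^2$, and let $\cW$ be a ball of radius $\omega$. Then $p^*\le p(x^\circ)\le-c\,\omega D/t$ for an absolute $c>0$. On the other hand, \eqref{out} gives $p(x)\ge-\omega^2/(2L_\gamma)$. Choosing $\omega=cL_\gamma D/t$ yields $\eps\ge c^2L_\gamma D^2/(2t^2)$, so $\Ng\le Ct$.
\end{proof}

\section{Conclusion}
ALCC calls each of its three oracles about $\eps^{-1}\log\eps^{-1}$ times. Under the same assumption, LMCC calls each one only as often as a deterministic method must in high dimension, even when the other two are free. We leave two questions open. Can randomization lower the cone or prox counts? Can the same counts be reached with inexpensive iterations?

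\begin{thebibliography}{99}
\bibitem{Xu} Y. Xu, First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems, arXiv:2010.02282.
\end{thebibliography}

\appendix
\section{Proofs of technical results}
\subsection*{Proof of Lemma~\ref{stretch}}
Let $G=(S^{-1}S'^2S^{-1})^{1/2}$, so that $\norm{GSh}=\norm{S'h}$ for all $h$. The average of $\log\det S^2$ and $\log\det S'^2$ equals $\log\det(SGS)$.

Suppose first that $\norm{S'g}\ge\norm{Sg}/2$, and put $\tilde S^2=SGS+dd^T$. By Cauchy--Schwarz, $h^TSGSh\le\norm{Sh}\norm{S'h}$. Hence
\[
\norm{\tilde Sh}^2\le tt'+\tfrac14(t-t')^2=\tfrac14(t+t')^2 .
\]
Summing the same inequality over an orthonormal basis gives $\operatorname{tr}\tilde S^2\le\frac12\operatorname{tr}(S^2+S'^2)+\norm d^2$. Finally,
\[
\frac{\det\tilde S^2}{\det(SGS)}=1+d^T(SGS)^{-1}d\ge1+\frac{\ip{g,d}^2}{g^TSGSg}\ge1+\frac{\norm{S'g}}{4\norm{Sg}}\ge\frac98 .
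\]

Otherwise $G$ has an eigenvalue below $1/2$. Put $\tilde S^2=\frac14S(I+G)^2S$. Then $\norm{\tilde Sh}\le\frac12(\norm{Sh}+\norm{S'h})$ for all $h$, which also gives the trace bound. The ratio of determinants is the product of $(1+\mu)^2/(4\mu)$ over the eigenvalues $\mu$ of $G$. Every factor is at least $1$, and one is at least $9/8$.\qed

\subsection*{Proof of Lemma~\ref{path}}
Mark $a_0=0$. Walk along the path, and mark a vertex $a_k$ whenever its distance $\delta_k$ from the last marked vertex exceeds $1$. Let $G_k=I+\sum_{i\le k}a_ia_i^T$. Then $\norm{a_{k-1}}_{G_{k-1}^{-1}}\le1$, so
\[
\det G_k/\det G_{k-1}\le1+(1+\delta_k)^2\le\exp(2\delta_k).
\]
Take $S=G^{-1/2}$, where $G$ is the last of these matrices. Then $V(S)\le2\sum_k\delta_k\le2P$. Also $\norm{Sa_k}\le1$ for all $k$, and every $\beta_i$ is within distance $1$ of a marked vertex.\qed

\subsection*{Proof of Lemma~\ref{line}}
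Contracting toward a minimizer shows that
\begin{equation}\label{hom}
|\{f\le\min f+t\}|/t\quad\text{is nonincreasing in }t>0 .
\end{equation}

(a) Let $\delta=\min\tilde f-\min f\ge0$. By \eqref{hom}, $|I(\tilde f)|\le(1+\delta)|I(f)|$. If $\delta\ge\frac12$, then $\Theta$ rises by at least $\delta-\log(1+\delta)\ge1/11$. Suppose $\delta<\frac12$. The interval $\{\tilde f\le\min f+1\}$ lies in one half of $I(f)$, so $|I(\tilde f)|\le|I(f)|/(2-2\delta)$. The rise is at least $\delta+\log(2-2\delta)\ge\frac12$.

(b) The subgradient inequality at the ends of $I(f)$ gives $|\zeta|\le2/|I(f)|$. Convexity gives $|\alpha'-\alpha|\le|I(f)|\,(\frac12+f(\alpha')-\min f)$.

(c) We have $\min f\le W$, and $|I(f)|\ge\eps/(2W+2)$ by \eqref{hom}.

(d) The first claim is immediate. Put $t=\min\tilde f+1+\mu W-\min f\ge1$. The contraction toward $\alpha^*$ maps $I(\tilde f)$ into $\{f\le\min f+t\}$, so $(1-\mu)|I(\tilde f)|\le t|I(f)|$. Therefore
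\[
\Theta(\tilde f)-\Theta(f)\ge(t-1-\log t)-\mu W+\log(1-\mu)\ge-\mu(W+2).\qquad\qed
\]

\subsection*{Proof of Lemma~\ref{resist}}
We use two facts about a convex body in $E$ with centroid $c$ and covariance $\Sigma$.

First, a log-concave random variable with mean $0$ and variance $1$ has density at most $1$, and it is nonpositive with probability at least $\exp(-1)$ \cite[Lemmas 5.4 and 5.5]{LV}. So for every $x$,
\begin{equation}\label{quarter}
\{w:\ \ip{w-c,x}\le-\norm x_\Sigma/10\}\quad\text{contains at least a quarter of the body's volume.}
\end{equation}
By separation, the body then contains $c\pm d$ whenever $|\ip{d,\cdot}|\le\norm\cdot_\Sigma/10$.

Second, $\det\Sigma\ge(k+2)^{-k}(\operatorname{vol}/\operatorname{vol}\Ball)^2$. To see this, make $\Sigma$ scalar by a volume-preserving map, and note that a ball has the least second moment for its volume.

\emph{Construction.} Start with $\cW_0=\cW$ and the quadratic form $Q_0(a,\varphi)=\norm a^2+\varphi^2/\Omega^2$ on $E\times\R$. At step $i$, let $c_i$ and $\Sigma_i$ be the centroid and covariance of $\cW_{i-1}$. For $g>0$ set
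\[
Q^g=Q_{i-1}+(\ip{c_i,a}-\varphi)^2/g^2 .
\]
The quantity $\max\{\norm a_{\Sigma_i}:Q^g(a,\varphi)\le1\}$ is continuous and bounded in $g$. It is also bounded away from zero, as one sees by taking $\varphi=\ip{c_i,a}$. So we can choose $g_i>0$ at which it equals $25g_i$. Let $(a_i,\varphi_i)$ be a maximizer, and put $d_i=\Sigma_ia_i/(50\norm{a_i}_{\Sigma_i})$. Then
\[
\ip{d_i,a_i}=g_i/2,\qquad|\ip{d_i,\cdot}|\le\norm\cdot_{\Sigma_i}/50 .
\]
Choose a unit vector $e_i\in E'$ orthogonal to $e_1,\dots,e_{i-1}$ and to the first $i$ queries. Let $v^\pm=c_i\pm d_i-g_ie_i-\Omega e_0$ and
\[
h_i=a_i+\frac{\varphi_i}\Omega e_0+\sum_{1\le l<i}\frac{\ip{w_l,a_i}-\varphi_i}{g_l}e_l+\frac{\ip{c_i,a_i}-\varphi_i}{g_i}e_i .
\]
Then $\norm{h_i}=1$, $h_i\perp v_l$ for $l<i$, and $\ip{v^\pm,h_i}=\pm g_i/2$.

Let $x^\pm$ be the projection of the $i$-th query $\bar x$ onto the cone defined by $v_1,\dots,v_{i-1},v^\pm$. Then $\bar x-x^\pm$ is orthogonal to $x^\pm$ and is a nonnegative combination of these vectors. Let $\mu^\pm$ be the coefficient of $v^\pm$, so that $\ip{e_i,x^\pm}=\mu^\pm g_i$. We claim that for at least one sign
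\begin{equation}\label{sign}
g_i\ip{e_i,x^\pm}\le4|\ip{d_i,x^\pm}| .
\end{equation}
If not, then $\mu^\pm>0$ and
\[
\norm{x^+-x^-}^2=\ip{\bar x-x^+,x^-}+\ip{\bar x-x^-,x^+}\le2\mu^+\ip{d_i,x^-}-2\mu^-\ip{d_i,x^+}<\mu^+\mu^-g_i^2 .
\]
But $\ip{x^--x^+,h_i}=(\mu^++\mu^-)g_i/2\ge\sqrt{\mu^+\mu^-}\,g_i$, a contradiction.

Pick a sign satisfying \eqref{sign}. Set $w_i=c_i\pm d_i\in\cW_{i-1}$ and $v_i=v^\pm$, and answer $x_i=x^\pm$. Update
\[
\cW_i=\{w\in\cW_{i-1}:\ip{w-\Omega e_0,x_i}\le0\},\qquad Q_i=Q_{i-1}+(\ip{w_i,a}-\varphi)^2/g_i^2 .
\]
From $\ip{v_i,x_i}\le0$ and \eqref{sign} we get $\ip{c_i-\Omega e_0,x_i}\le5|\ip{d_i,x_i}|\le\norm{x_i}_{\Sigma_i}/10$. By \eqref{quarter}, $\cW_i$ keeps at least a quarter of the volume of $\cW_{i-1}$.

\emph{Consistency.} For $l>i$ we have $w_l\in\cW_i$ and $e_l\perp x_i$. So $x_i$ satisfies all later constraints and remains the projection. For (b), take $h=h_t$. By \eqref{quarter} there are $w^\pm\in\cW_{t-1}$ with $\pm\ip{w^\pm-c_t,a_t}\ge2.5g_t$. Since $|\ip{c_t,a_t}-\varphi_t|\le g_t$, we get $\pm\ip{w^\pm-\Omega e_0,h}\ge g_t$. Membership in $\cW_{t-1}$ gives consistency with the first $t-1$ answers.

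\emph{The size of $g_i$.} With $Q^{g_i}$ as in step $i$, the triangle inequality gives
\[
\sqrt{Q^{g_i}}\le\sqrt{Q_i}+|\ip{d_i,a}|/g_i\le\sqrt{Q_i}+\tfrac12\sqrt{Q^{g_i}} .
\]
Hence
\begin{equation}\label{dom}
\norm a_{\Sigma_i}\le50g_i\sqrt{Q_i(a,\varphi)} .
\end{equation}
Since $\cW_i$ keeps a quarter of the volume,
\[
\norm a_{\Sigma_{i+1}}^2+\ip{c_{i+1}-c_i,a}^2\le4\norm a_{\Sigma_i}^2 .
\]
These two inequalities give $g_{i+1}\le4g_i$. Passing from $w_i$ to $c_i$, $c_{i+1}$ and $w_{i+1}$, they also give
\[
|\ip{w_{i+1},a}-\varphi|\le(1+1+100+2)\,g_i\sqrt{Q_i(a,\varphi)} .
\]
The rank-one determinant formula now yields
\[
g_{i+1}^2\det Q_{i+1}\le(4^2+104^2)\,g_i^2\det Q_i .
\]
Also $g_1^2\det Q_1=(g_1^2+\norm{w_1}^2+\Omega^2)/\Omega^2\le3$. So $g_i^2\det Q_i\le105^{2i}$.

The coefficient of $\varphi^2$ in $Q_i$ is at least $g_i^{-2}$. Hence the form $\min_\varphi Q_i(\cdot,\varphi)$ has determinant at most $g_i^2\det Q_i$. Taking determinants in \eqref{dom} and using the second fact above, we obtain
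\[
16^{-i}\Big(\frac{\omega^2}{k+2}\Big)^k\le\det\Sigma_i\le(50g_i)^{2k}\,105^{2i}.
\]
Therefore $g_i\ge420^{-i/k}\,\omega/(50\sqrt{k+2})\ge\underline g$.\qed

\end{document}
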